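\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}

\title{Riemannian Centerpoints and the Euler Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rusciano proved that an absolutely continuous probability measure on an $n$-dimensional Hadamard manifold has a $\frac1{n+1}$-centerpoint. We obtain the same constant for every Borel probability measure and without a curvature hypothesis. It suffices that the Euler characteristic be nonzero and that each compact set lie in a halfspace at every sufficiently distant point. We also prove a converse. On a closed manifold of dimension $n\ge2$ with Euler characteristic zero, and on any noncompact manifold of dimension $n\ge4$, no positive constant works for all complete metrics. Thus a closed manifold of dimension at least two satisfies the centerpoint theorem in every metric exactly when its Euler characteristic is nonzero.
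\end{abstract}

\section{Overview}
\subsection{Introduction}

A centerpoint of a probability measure is a point at which no halfspace captures too much of the mass. Centerpoints serve as medians in statistics and as query points in cutting plane methods. In $\R^n$, Helly's theorem provides a point at which every closed halfspace has mass at least $\frac1{n+1}$, and this constant is optimal \cite{Rado,G}. Rusciano extended this to halfspaces defined by the exponential map.

\begin{theorem}[{\cite{R}}]\label{thm:R}
On a Hadamard manifold of dimension $n$, every probability measure that is absolutely continuous with respect to volume has a $\frac1{n+1}$-centerpoint.
\end{theorem}

Later work has kept strong geometric assumptions. Jiang, Chang and Mostajeran \cite{JCM} deduce from Theorem \ref{thm:R} a horospherical centerpoint theorem for arbitrary measures, again on Hadamard manifolds. Brunel, Ohta and Serres \cite{BOS} generalize Gr\"unbaum's inequality under nonnegative Ricci curvature, and remark that absolute continuity is only a technical restriction in Theorem \ref{thm:R}. Louvet and Paindaveine \cite{LP} give a centerpoint theorem for metric halfspaces in terms of Helly numbers, which they compute on Euclidean spaces, hyperbolic spaces and round spheres.

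We ask on which manifolds the theorem is true. Our first result, proved in Section \ref{sec:exist}, replaces curvature by topology. Say that $M$ has \emph{bounded hulls} if each compact set lies in some open halfspace based at $x$, for all $x$ far enough away. Precise definitions are in Section \ref{sec:defs}.

\begin{theorem}\label{thm:exist}
Let $M$ be a complete Riemannian $n$-manifold with bounded hulls and $\chi(M)\ne0$. Then every Borel probability measure on $M$ has a $\frac1{n+1}$-centerpoint.
\end{theorem}

This contains Theorem \ref{thm:R}. It also covers every complete noncompact manifold of positive sectional curvature, and every metric whatsoever on an even-dimensional sphere, a complex projective space, or a closed orientable surface other than the torus.

Most of the paper is devoted to the converse, proved in Section \ref{sec:fail}. If either the hull condition or the condition on $\chi$ is dropped, no positive constant survives, even for smooth densities.

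\begin{theorem}\label{thm:fail}
Let $M$ be a smooth $n$-manifold of one of the following kinds:
\begin{itemize}
\item $M$ is closed, $n\ge2$ and $\chi(M)=0$;
\item $M$ is noncompact and $n\ge4$, or $M=\R^3$.
\end{itemize}
For every $\epsilon>0$ there are a complete smooth metric on $M$ and a probability measure with smooth, compactly supported density that has no $\epsilon$-centerpoint.
\end{theorem}

Closed manifolds trivially have bounded hulls, so the two theorems give a classification.

\begin{corollary}\label{cor:class}
Let $M$ be a closed manifold of dimension $n\ge2$, or any manifold of dimension $n\ge4$. The following are equivalent.
\begin{enumerate}
\item In every complete metric on $M$, every Borel probability measure has a $\frac1{n+1}$-centerpoint.
\item There is $\beta>0$ such that, in every complete metric on $M$, every smooth compactly supported probability density has a $\beta$-centerpoint.
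\item $M$ is closed and $\chi(M)\neq0$.
\end{enumerate}
\end{corollary}

The closest precedent for Theorem \ref{thm:exist} is in voting theory. Greenberg \cite{Gr} found the threshold $\frac n{n+1}$ for convex preferences. Schofield \cite{S1,S2} obtained local equilibria for smooth preferences on compact manifolds under a topological hypothesis. We borrow from him the idea that the absence of an equilibrium produces a nowhere vanishing vector field. What we add in Theorem \ref{thm:exist} is the treatment of general measures, cut loci and noncompact manifolds. The converse needs different methods, because distance functions, unlike preferences, cannot be chosen independently of each other. We know of no earlier result of the type of Theorem \ref{thm:fail}.

\subsection{Definitions and Notation}\label{sec:defs}

The manifold $M$ is always smooth, connected and without boundary. Given a complete metric, the initial velocities of the minimizing geodesics from $x$ to $y$ form the nonempty compact set
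\[
L_x(y)=\{w\in T_xM : \exp_x(w)=y,\ |w|=d(x,y)\}.
\]

\begin{definition}
The open \textbf{halfspace} determined by $v\in T_xM$ is
\[
H_x(v)=\{y\in M : \langle v,w\rangle<0\text{ for all }w\in L_x(y)\}.
\]
A point $c$ is a $\beta$-\textbf{centerpoint} of $\mu$ if $\mu(H_c(v))\le1-\beta$ for all $v\in T_cM$.
\end{definition}

On a Hadamard manifold these are the definitions of \cite{R}. In general, the complement of $H_x(v)$ consists of the points reached by a minimizing geodesic whose initial velocity lies in a closed halfspace of $T_xM$. Cut loci have volume zero, so the convention adopted on them does not affect Theorem \ref{thm:fail}.

\begin{definition}
The \textbf{hull} of $E\subset M$ is the set of $x$ such that no halfspace $H_x(v)$ contains $E$. We say that $M$ has \textbf{bounded hulls} if the hull of every compact set is bounded.
\end{definition}

Lemma \ref{lem:index} shows that $\chi(M)$ is then well defined. For $\beta>0$, a $\beta$-centerpoint lies in the hull of the support of $\mu$. On a Hadamard manifold it therefore lies in every closed convex set containing the support, by the separation lemma in \cite[Appendix A]{R}.

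A geodesically convex function $f:M\to\R$ has at each $x$ a \emph{subgradient}, that is, a vector $v$ with $f(\exp_xw)\ge f(x)+\langle v,w\rangle$ for all $w$ \cite{U}. Consequently
\begin{equation}\label{eq:cut}
\{y: f(y)<f(x)\}\subset H_x(v).
\end{equation}
If $f$ has compact sublevel sets, it follows that $M$ has bounded hulls. Here are the main examples.
\begin{itemize}
\item On a Hadamard manifold, take $f=d(p,\cdot)^2$. In this case $\chi(M)=1$.
\item A complete noncompact manifold of nonnegative sectional curvature carries such an $f$, and has the Euler characteristic of its soul \cite{CG}. In positive curvature the soul is a point.
\end{itemize}

Finally, $S^1=\R/\mathbb Z$, and $D^k$ is the closed unit ball in $\R^k$.

\subsection{Overview and Conclusion}

\begin{itemize}
\item Section \ref{sec:exist} proves Theorem \ref{thm:exist}.
\item Section \ref{sec:fail} proves Theorem \ref{thm:fail}, first for surfaces and then by attaching handles.
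\item Section \ref{sec:app} records a consequence for convex optimization.
\item Appendix \ref{app} supplies the handle decompositions.
\end{itemize}

The classification leaves open the noncompact surfaces and the noncompact $3$-manifolds other than $\R^3$. Our examples come with no curvature control, so it also remains to decide what happens when $\chi(M)=0$ and the curvature has a sign, as on a closed hyperbolic $3$-manifold.

\section{Existence of Centerpoints}\label{sec:exist}

If there is no centerpoint, then every point carries a heavy halfspace. We will average the normals of these halfspaces into a vector field without zeros. Two lemmas are needed.

\begin{lemma}\label{lem:open}
The condition $y\in H_x(v)$ is open in $((x,v),y)\in TM\times M$. Hence $\mu(H_x(v))$ is lower semicontinuous on $TM$ for every Borel probability measure $\mu$.
\end{lemma}

\begin{proof}
Suppose $(x_j,v_j,y_j)\to(x,v,y)$, and $w_j\in L_{x_j}(y_j)$ satisfy $\langle v_j,w_j\rangle\ge0$. A subsequence of the $w_j$ converges to some $w\in L_x(y)$, and $\langle v,w\rangle\ge0$. This proves the first claim. The second follows from Fatou's lemma.
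\end{proof}

The next proof uses the flow argument of Grove and Shiohama \cite{GS}.

\begin{lemma}\label{lem:index}
Let $M$ have bounded hulls and let $p\in M$. Then $M$ has finitely generated homology. If a smooth nowhere vanishing vector field $V$ satisfies $p\in H_x(V(x))$ for all $x$ outside a bounded set, then $\chi(M)=0$.
\end{lemma}

\begin{proof}
Put $f=d(p,\cdot)$. The condition $p\in H_x(v)$ is open, is convex in $v$, and can be met outside the hull of $\{p\}$. A partition of unity therefore gives a smooth field $V$, possibly with zeros, and $R>2$ such that $p\in H_x(V(x))$ whenever $f(x)\ge R-1$.

Take any such field, multiply it by a positive function so that $|V|\le1$, and let $\Phi_s$ be the flow of $-V$. By the first variation formula, the upper right derivative of $f$ along the flow at $x$ is at most $\langle V(x),w\rangle/|w|$ for $w\in L_x(p)$. On each compact shell $R-1\le f\le R'$, this is bounded above by a negative constant. So the ball $B=\{f\le R\}$ is forward invariant, every orbit enters it, and the entry time is continuous. Thus $B$ is a deformation retract of $M$. It is a compact Euclidean neighborhood retract, and has finitely generated homology.

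If $V$ has no zeros, then for small $s>0$ the map $\Phi_s:B\to B$ has no fixed point. It is homotopic to the identity, so the Lefschetz theorem gives $\chi(M)=\chi(B)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Call $v\in T_xM$ \emph{heavy} if $\mu(H_x(v))>\frac n{n+1}$, and suppose that every $x$ has a heavy vector $v_x$. Choose a compact set $E$ with $\mu(E)>\frac n{n+1}$ and a point $p\in E$. For $x$ outside the hull of $E$, we choose $v_x$ so that $E\subset H_x(v_x)$.

By Lemma \ref{lem:open}, each $v_x$ extends to a smooth field of heavy vectors on a neighborhood of diameter at most $1$. If $x$ is outside the hull of $E$, we may also require that all halfspaces of this local field contain $p$. Combine the local fields by a partition of unity into a field $V$. Outside a bounded set, $p\in H_x(V(x))$.

Suppose $V(x)=0$. By Carath\'eodory's theorem, $0$ is a convex combination of heavy vectors $v_0,\dots,v_n\in T_xM$. The complements of their halfspaces have total mass less than $1$, so the halfspaces have a common point $y$. Any $w\in L_x(y)$ then satisfies $\langle v_j,w\rangle<0$ for all $j$, which is impossible. Hence $V$ has no zeros, and Lemma \ref{lem:index} contradicts $\chi(M)\ne0$.
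\end{proof}

\section{Nonexistence of Centerpoints}\label{sec:fail}

Fix $N\ge4$. We will construct a metric and $N$ disjoint balls such that, at every point of $M$, some halfspace contains at least $N-3$ of the balls. The metric is built in stages, so we phrase this property for manifolds with boundary.

\begin{definition}
Let $C$ be a connected Riemannian manifold, possibly with boundary, with its intrinsic distance $d$. Let $P_1,\dots,P_N$ be disjoint compact subsets of its interior, called \textbf{sources}. A \textbf{segment} is a $C^1$, constant speed shortest path in $C$ that starts in a source.

A point $x$ is \textbf{shallow} if there is $v\in T_xC$ such that, for all but at most three indices $i$, the final velocity of every segment from $P_i$ to $x$ has positive inner product with $v$.

We call $C$ \textbf{admissible} if it is compact, the sources have nonempty interiors, every point is shallow, and each component of $\partial C$ contains points $q_1,\dots,q_N$ with
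\begin{equation}\label{eq:sep}
d(p,q_i)<d(p,q_j)\qquad\text{for all }p\in P_i\text{ and }j\ne i.
\end{equation}
\end{definition}

In a complete manifold without boundary, $x$ is shallow exactly when some $H_x(v)$ contains all but at most three sources.

The construction has three steps. First we place the sources on a cylinder on which it is cheap to wind in one direction. This settles the case $n=2$ and gives an admissible $S^1\times D^{n-1}$. Next we show that condition \eqref{eq:sep}, which says that the boundary can tell the sources apart, allows us to reshape the $N$ distance functions independently by adding a collar. Finally we attach a handle that fibers over a circle, after shaping each distance function into a sawtooth along that circle. At each point of the handle, all but at most one of the sawtooth functions will be increasing.

\subsection{The First Piece}

\begin{proposition}\label{prop:first}
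The torus, the Klein bottle, and $S^1\times D^{n-1}$ for $n\ge3$ carry metrics and sources that make them admissible.
\end{proposition}

\begin{proof}
\emph{The metric.} On $Z=\R\times S^1$, with coordinates $(r,t)$, put
\[
t_i=\frac iN,\qquad p_i=(i,t_i),\qquad \kappa=\frac1{2N},\qquad \omega=\frac\kappa{24N},\qquad \ell=N+4 .
\]
Call $i\in\{1,\dots,N\}$ \emph{close} to $t$ if $\dist(t,t_i)<\kappa$. At most one index is close to any $t$.

For $0\le k\le N$, the $k$th \emph{band} is $\{k\le r\le k+1\}$. Fix a sign $\nu_0=\pm1$ and put $\nu_k=1$ for $k\geq1$. The $k$th band contains the spiral
\[
\Gamma_k=\{(r,4\nu_kr): k+\tfrac14\le r\le k+\tfrac34\},
\]
which makes two full turns. Choose smooth $\zeta_k:Z\to[0,1]$, equal to $1$ on $\Gamma_k$ and supported where $k+\frac18<r<k+\frac78$ and $\dist(t,4\nu_kr)<\omega$. We use the metric
\[
dr^2+\lambda^2b^2dt^2,\qquad b=1-\sum_{k=0}^N(1-\epsilon_k)\zeta_k .
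\]
The positive constants are chosen as follows. Take $\epsilon_1$ with $4\epsilon_1^2<\kappa^2/(4\ell)$. Once $\epsilon_1,\dots,\epsilon_k$ are fixed, $b$ is determined on $1\le r\le k+\frac98$. Let $\Lambda_k$ be the maximum of $|\partial_r\log b|$ there, and put
\[
E_k=e^{\ell\Lambda_k},\qquad c_k=\frac{\epsilon_k\kappa}{\ell E_k},\qquad \epsilon_{k+1}=\frac{c_k}{25E_k}\qquad(1\le k<N).
\]
Put $\epsilon_0=\epsilon_1\epsilon_N$. The number $\lambda\in(0,1)$ is chosen last.

For the closed surfaces, we instead extend $b$ from $0\le r\le 2N+4$ so that it is invariant under
\[
\Psi(r,t)=(r+2N+4,-\nu_0t).
\]
The quotient by $\Psi$ is the torus if $\nu_0=-1$ and the Klein bottle if $\nu_0=1$. The following estimates hold for both versions of $Z$.

\medskip
\emph{Geodesics.} Let $\gamma$ be a unit speed minimizing geodesic from $p_i$ to $x=(r_x,t_x)$, where $1\le|r_x-i|\le N+3$. Its length is at most $|r_x-i|+\lambda\le\ell$. Write its velocity as $(\cos\theta,\sin\theta)$ in the orthonormal frame $e_r=\partial_r$, $e_t=\partial_t/(\lambda b)$. Put $u=b\dot t$, so that $\sin\theta=\lambda u$. The geodesic equations give
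\begin{equation}\label{eq:ode}
\dot\theta=-(\partial_r\log b)\sin\theta,\qquad \dot u=-(\partial_r\log b)\,\dot r\,u .
\end{equation}
In particular $u$ has constant sign, and $\theta$ has a Lipschitz constant independent of $\lambda$. Moreover
\[
\int_\gamma\bigl(1-\operatorname{sign}(r_x-i)\cos\theta\bigr)\,ds\le\lambda .
\]
We can therefore fix $\lambda$ so small that $\operatorname{sign}(r_x-i)\cos\theta\ge\frac12$ along every such $\gamma$. We say that $\gamma$ goes \emph{up} or \emph{down} accordingly.

Suppose $\gamma$ crosses the whole $k$th band. Compare it with the path that keeps $t=t_i$ until it meets $\Gamma_k$, follows $\Gamma_k$ for at most one turn until $t=t_x$, and then keeps $t$ constant. That path has length at most $|r_x-i|+2\lambda^2\epsilon_k^2$. Since $1-|\cos\theta|\ge\frac12\sin^2\theta$, we get
\begin{equation}\label{eq:action}
\int_\gamma u^2\,ds\le4\epsilon_k^2 .
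\end{equation}

Assume that $i$ is not close to $t_x$, so that $t$ varies by at least $\kappa$ along $\gamma$. We claim:
\begin{enumerate}
\item[(i)] if $\gamma$ goes up, then $u>0$;
\item[(ii)] if $r_x\le0$, then $-\nu_0u>0$.
\end{enumerate}
If (i) fails, take a subarc on which $t$ decreases by exactly $\kappa$. Within one band, a real lift of $t-4r$ decreases along this subarc by less than $5$, and at least as fast as $t$. So $t$ varies by at most $12\omega$ within the support of each $\zeta_k$, $1\le k\le N$. These are the only supports that $\gamma$ can meet. A variation of at least $\kappa/2$ therefore takes place where $b=1$, and Cauchy--Schwarz gives $\int u^2ds\ge\kappa^2/(4\ell)$. This contradicts \eqref{eq:action} for $k=i$.

If (ii) fails, the same argument applied to $t-4\nu_0r$ shows that a variation of at least $\kappa/2$ takes place outside the support of $\zeta_0$, where $b\ge\epsilon_N$. Then $\int u^2ds\ge\epsilon_N^2\kappa^2/(4\ell)>4\epsilon_0^2$, contradicting \eqref{eq:action} for $k=0$.

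\medskip
\emph{Shallow points.} We show that $x$ is shallow for the sources $\{p_i\}$ whenever $-1\le r_x\le N+2$. If $r_x\le1$, then $v=-e_r$ works for all $i\ne1$. If $r_x\ge N$, then $v=e_r$ works for all $i\ne N$. Otherwise $x$ lies in the $k$th band for some $1\le k<N$. Discard the indices $k$, $k+1$ and any index close to $t_x$, and take
\[
v=e_t-\tfrac12\lambda c_k\,e_r .
\]

If $i<k$, then by (i) we have $u\ge\epsilon_k\kappa/\ell$ somewhere on $\gamma$. By \eqref{eq:ode}, $u\ge c_k$ at $x$. So $\langle\dot\gamma,v\rangle\ge\lambda c_k/2>0$ there.

If $i>k+1$, then $\gamma$ crosses band $k+1$. By \eqref{eq:action}, $|u|\le6\epsilon_{k+1}$ at some point with $k+1\le r\le k+\frac98$. By \eqref{eq:ode}, $|u|\le6E_k\epsilon_{k+1}<c_k/4$ at $x$. Since $\cos\theta\le-\frac12$, again $\langle\dot\gamma,v\rangle>0$.

\medskip
\emph{The closed surfaces.} A minimizing geodesic from $p_i$ in $Z/\Psi$ has length at most $N+3$, and lifts to a minimizing geodesic from $p_i$ in $Z$. Represent its endpoint by $x$ with $0\le r_x\le2N+4$.

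If $r_x\le N+1$, the lift must end at $x$, and the preceding argument applies. Otherwise it ends at $x$ or at $\Psi^{-1}(x)$. Discard the at most two indices close to the $t$-coordinates of these points. By (i) and (ii), $v=e_t$ at $x$ works for all the others. So every point is shallow. By Lemma \ref{lem:open} and compactness, this persists when the $p_i$ are replaced by small closed balls $P_i$.

\medskip
\emph{Higher dimensions.} Take the nonperiodic $Z$ and the Riemannian product $Z\times\R^{n-2}$, with coordinates $(r,t,y)$. Choose a smooth convex $\rho\ge0$ vanishing exactly on $[0,N+1]$, with $\rho(-1)=\rho(N+2)=1$. Then
\[
C=\{\rho(r)+|y|^2\le1\}\cong S^1\times D^{n-1}.
\]
Minimizing geodesics of the product project to minimizing geodesics of $Z$. So every point of $C$ is shallow in the product for the sources $(p_i,0)$, and hence for small closed balls $P_i$ around them.

A geodesic of the product from $P_i$ to a point of $C$ stays in $C$. Indeed, $|y|\le1$ along it, which suffices while $0\le r\le N+1$. Once $r$ leaves this interval, $(r,y)$ moves along a straight line, and convexity applies. Thus the segments of $C$ are minimizing geodesics of the product, and all points are shallow in $C$. Finally, fix $y_0$ with $|y_0|=1$. The points $q_i=(p_i,y_0)$ of the connected boundary satisfy \eqref{eq:sep} if the $P_i$ are small enough.
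\end{proof}

\subsection{Shaping the Distance Functions}

From now on $n\ge3$. We begin with a class of collars from which geodesics cannot return.

\begin{lemma}\label{lem:oneway}
Let $C$ be compact with boundary $\Sigma$. Suppose its metric is extended smoothly over $\Sigma\times[0,\infty)$ in the form $a(z,r)^2dr^2+\sigma_r$, where $a\ge1$ and $\partial_r\sigma_r\ge0$. Then the extension is complete, and a geodesic starting in $C$ has $\dot r>0$ whenever $r>0$.

Consequently, for $r_0\ge0$, the shortest paths of $C\cup\{r\le r_0\}$ that start in $C$ are minimizing geodesics of the extension. Those that end in $C$ stay in $C$.
\end{lemma}

\begin{proof}
Completeness follows from $a\ge1$. Along a geodesic $(z(s),r(s))$ in the collar,
\[
\frac d{ds}(a^2\dot r)=a(\partial_ra)\dot r^2+\tfrac12(\partial_r\sigma_r)(\dot z,\dot z)\ \ge\ \frac{(\partial_ra)\dot r}{a}\,(a^2\dot r).
\]
So once $\dot r$ is positive it stays positive. A geodesic that has gone from $C$ to a point with $r>0$ had $\dot r>0$ at an earlier time in the collar. The remaining claims follow.
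\end{proof}

Near its boundary, the metric of any compact $C$ has the form $dr^2+\sigma_r$, where $r\le0$ is minus the distance to the boundary. The boundary is \emph{strictly convex} if $\partial_r\sigma_r>0$ there. In that case an extension as in Lemma \ref{lem:oneway} exists.

\begin{lemma}\label{lem:convex}
The metric of an admissible $C$ extends over a collar so that the result is admissible and has strictly convex boundary.
\end{lemma}

\begin{proof}
Extend $\sigma_r$ smoothly to a family $\tilde\sigma_r$ for small $r>0$. Fix a smooth $\xi\ge0$ on $[0,1]$ that vanishes near $0$ and has $\xi'(1)=1$. Let $C_\delta=C\cup(\partial C\times[0,\delta])$, with the collar metric
\[
dr^2+\tilde\sigma_r+\Lambda\delta\,\xi(r/\delta)\,\sigma_0 .
\]
For a fixed large $\Lambda$ and all small $\delta$, the boundary is strictly convex. So the shortest paths of $C_\delta$ are geodesics.

These metrics differ by $O(\delta)$ from a fixed one, and their first derivatives are bounded independently of $\delta$. By the geodesic equation and Arzel\`a--Ascoli, any sequence of segments of $C_\delta$ with $\delta\to0$, parametrized on $[0,1]$, has a subsequence converging in $C^1$ to a constant speed path in $C$. If the limit joins $p$ to $x$, then the lengths are at most $d_C(p,x)+o(1)$. So the limit is a segment of $C$, and the lengths tend to $d_C(p,x)$. It follows that \eqref{eq:sep} holds at the points $(q_j,\delta)$ for small $\delta$.

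Suppose that, along a sequence $\delta\to0$, there are points $x_\delta\in C_\delta$ that are not shallow. We may assume $x_\delta\to x\in C$. Take a vector $v$ showing that $x$ is shallow, and extend it to a continuous field. For each $\delta$, some segment from a source not discarded at $x$ arrives at $x_\delta$ with nonpositive inner product with $v$. A limit of these segments contradicts the choice of $v$.
\end{proof}

The key step is the following. One collar gives the $N$ distance functions arbitrary small profiles, with control of their first derivatives.

\begin{proposition}\label{prop:lens}
Let $C$ be admissible with boundary $\Sigma\ne\emptyset$. There is $m\in(0,\frac18]$ with the following property. Let $\sigma$ be a metric on $\Sigma$, let $h_1,\dots,h_N:\Sigma\to[-m,m]$ be smooth, and let $\eta>0$. For all large $K$, the metric of $C$ extends over a compact collar to a manifold $C^+$ such that, with $\partial C^+$ identified with $\Sigma$ by the collar:
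\begin{enumerate}
\item[(a)] Every point of $C^+$ is shallow, the metric near $\partial C^+$ is $dr^2+K^2\sigma$, and $d(C,\partial C^+)\ge K$.
\item[(b)] For $p\in P_i$, the function $d(p,\cdot)-h_i$ is within $\eta$ of a constant on each component of $\partial C^+$.
\item[(c)] A unit speed segment $\gamma$ from $P_i$ to $z\in\partial C^+$ satisfies $|\langle\dot\gamma,X\rangle-dh_i(X)|\le\eta|X|_\sigma$ for all $X\in T_z\partial C^+$.
\end{enumerate}
\end{proposition}

The collar begins with a screen that delays all paths except those through small windows near the $q_j$, so that each source prefers its own window. We choose the horizontal metric so that every window is spread densely over $\Sigma$. A long product region then smooths the distance functions, in the manner of a Moreau envelope.

\begin{proof}
By Lemma \ref{lem:convex} we may assume that $\Sigma$ is strictly convex. Our collars will satisfy Lemma \ref{lem:oneway}, so the components of $\Sigma$ can be treated independently. We write the proof for one component, again called $\Sigma$. By \eqref{eq:sep} and compactness, there is $m\in(0,\frac18]$ with
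\[
d(p,q_j)-d(p,q_i)\ge2m\qquad(p\in P_i,\ j\ne i).
\]

\emph{The screen.} Let $\tau>0$ be small. Choose smooth $\zeta_j:\Sigma\to[0,1]$ with disjoint supports, such that $\zeta_j$ is supported within $d$-distance $\tau^2$ of $q_j$ and equals $1$ on a nonempty open set $U_j$.

Choose $N$ disjoint finite sets that are $\tau^2$-dense in $(\Sigma,\sigma)$. Since $\Sigma$ is connected and has dimension at least two, there is a diffeomorphism $\psi$, isotopic to the identity, such that $\psi(U_j)$ contains the $j$th set for each $j$. Replace $\sigma$ and the $h_j$ by their pullbacks under $\psi$. This can be undone at the end by reparametrizing the collar with the isotopy. Now each $U_j$ is $\tau^2$-dense for $\sigma$. The constants in the terms $O(\tau^k)$ below depend only on bounds for the $\sigma$-gradients and Hessians of the $h_j$. They are therefore independent of $\psi$ and $\tau$.

For $p\in P_i$ define functions on $\Sigma$ by
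\[
A=\sum_j\zeta_jh_j+\Bigl(1-\sum_j\zeta_j\Bigr)(\diam C+1),\qquad f_p=d(p,\cdot)-d(p,q_i)+A .
\]
Then
\begin{equation}\label{eq:screen}
f_p\ge h_i-\tau^2\ \text{ on }\Sigma,\qquad f_p\le h_i+\tau^2\ \text{ on }U_i .
\end{equation}
Indeed, on the support of $\zeta_i$ we have $|f_p-A|\le\tau^2$ and $A\ge h_i$, with $A=h_i$ on $U_i$. On the support of $\zeta_j$ for $j\ne i$, we have $f_p\ge2m-\tau^2-m\ge h_i-\tau^2$. Elsewhere $f_p\ge1$.

\medskip
\emph{The metric.} For large $K$, strict convexity lets us continue $\sigma_r$ to a nondecreasing family with $\sigma_r=K^2\sigma$ for $r\ge1/K$. To do so, interpolate by a nondecreasing cutoff between a smooth continuation and $K^2\sigma$. Fix a smooth $\xi\ge0$, supported in $(\frac12,1)$ and of integral $1$. Give $\Sigma\times[0,\infty)$ the metric
\[
a^2dr^2+\sigma_r,\qquad a(z,r)=1+(1+A(z))\,\xi(r).
\]
Put $L=\tau K^2$, and let $C^+$ end at $r=1+L$. By Lemma \ref{lem:oneway}, the points of $C$ remain shallow, and the new points are shallow with $v=\partial_r$. This gives (a).

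\medskip
\emph{Distances.} Below, $o(1)$ refers to $K\to\infty$ with $\tau$ fixed, and is uniform in all points involved. We claim that
\begin{equation}\label{eq:delay}
d(p,(z,1))=d(p,z)+2+A(z)+o(1).
\end{equation}
The vertical path from $(z,0)$ gives the upper bound. For the lower bound, let a minimizing geodesic cross $r=1/K$ above $z_1$. Since $\sigma_r\ge\sigma_0$, its length up to there is at least $d(p,z_1)$. The rest has bounded length, so its projection to $\Sigma$ stays within $\sigma$-distance $o(1)$ of $z$. Hence $d(p,z_1)=d(p,z)+o(1)$, and the rest has length at least $\int a\,dr=2+A(z)+o(1)$. This proves \eqref{eq:delay}.

In the product region, the distance from $(q,1)$ to $(z,1+L)$ is
\[
\sqrt{L^2+K^2d_\sigma(q,z)^2}=L+\frac{d_\sigma(q,z)^2}{2\tau}+o(1).
\]
Therefore
\begin{equation}\label{eq:moreau}
d(p,(z,1+L))=d(p,q_i)+2+L+\min_{q\in\Sigma}\Bigl\{f_p(q)+\frac{d_\sigma(q,z)^2}{2\tau}\Bigr\}+o(1).
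\end{equation}
Moreover, if a segment $\gamma$ from $p$ to $(z,1+L)$ passes through $(q,1)$, then $q$ attains the minimum up to $o(1)$. Take $K$ so large that these errors are at most $\tau^2$.

The last part of $\gamma$, reversed, projects to a minimizing $\sigma$-geodesic $s\mapsto\exp_z(su)$, $0\le s\le1$, ending at $q$. Compare $q$ with a point of $U_i$ within $\tau^2$ of $\exp_z(-\tau\nabla h_i(z))$. By \eqref{eq:screen}, with norms and gradients taken in $\sigma$,
\[
h_i(\exp_zu)+\frac{|u|^2}{2\tau}\le h_i(z)-\frac\tau2|\nabla h_i(z)|^2+O(\tau^2).
\]
Since $h_i$ is Lipschitz, this forces $|u|=O(\tau)$. Taylor expansion of the left side then gives
\[
|u+\tau\nabla h_i(z)|^2=O(\tau^3).
\]
The same comparison shows that the minimum in \eqref{eq:moreau} is $h_i(z)+O(\tau)$. Finally, for $|X|_\sigma=1$, the final unit velocity of $\gamma$ satisfies
\[
\langle\dot\gamma,X\rangle=-\frac{K^2\sigma(u,X)}{\sqrt{L^2+K^2|u|^2}}=-\frac{\sigma(u,X)}\tau+o(1)=dh_i(X)+O(\tau^{1/2})+o(1).
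\]
Choosing first $\tau$ small and then $K$ large proves (b) and (c).
\end{proof}

\subsection{Attaching Handles}

Let $Y$ be a compact connected manifold with nonempty boundary, of dimension $n-1-k\ge1$, where $k\ge0$. Let $\phi$ be a diffeomorphism of $Y$ that is the identity near $\partial Y$. Its mapping torus $Y_\phi$ has a projection $t:Y_\phi\to S^1$ and has boundary $\partial Y\times S^1$.

We call $Y_\phi\times D^k$ a \emph{circular handle}. It is always attached along an embedding of $\partial Y\times S^1\times D^k$ into a \emph{single} boundary component. When $Y$ is a disc and $\phi$ is the identity, this is one of the round handles that Asimov \cite{As} used to construct flows without rest points.

\begin{proposition}\label{prop:handle}
Let $C$ be admissible, and let $C'$ be obtained by adding a collar and attaching a circular handle. Then the metric extends so that $C'$ is admissible with the same sources. If $\partial C'\neq\emptyset$, then $d(C,\partial C')$ can be made arbitrarily large.
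\end{proposition}

\begin{proof}
\emph{The metric on the handle.} Extend the attaching embedding from $D^k$ to the ball $|y|\le3$ in $\R^k$. Let $O\subset\Sigma=\partial C$ be the image of the part $|y|\le2$. Fix a metric $\sigma_Y$ on $\partial Y$, and a metric $\sigma$ on $\Sigma$ equal to $\sigma_Y+dt^2+|dy|^2$ near $O$.

Choose a collar $\partial Y\times S^1\times[0,1]$ in $Y_\phi$, with inward coordinate $r$. Choose a vector field $T$ on $Y_\phi$ with $dt(T)=1$ that equals $\partial_t$ on the collar. Choose a metric $\bar g$ on the fibers that equals $dr^2+\sigma_Y$ on the collar, and regard it as a tensor with kernel spanned by $T$. Let $\bar g_K$ be obtained by replacing $\sigma_Y$ with $F_K(r)^2\sigma_Y$ on the collar, where $F_K>0$ equals $K$ for $r\le\frac12$ and equals $1$ near $r=1$. On $Y_\phi\times\R^k$ use
\[
g=\bar g_K+K^2dt^2+K^2|dy|^2 .
\]

Realize the handle as $Q=\{|y|\le\varrho(r)\}$. Here $\varrho$ decreases from $2$ at $r=0$ to $1$ at $r=\frac14$, and equals $1$ on the rest of $Y_\phi$. We choose its graph to join the ray $\{r=0,\ |y|\ge2\}$ smoothly, which rounds the corner. The flow of $T$ preserves $Q$.

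There is a constant $B$, independent of $K$, such that
\begin{itemize}
\item $|(\mathcal L_Tg)(X,X)|\le B\,g(X,X)$ for all $X$;
\item every point of $Q$ is joined to $O=Q\cap\{r=0\}$ by a path in $Q$ of length at most $B$.
\end{itemize}
For the first, note that $\mathcal L_Tg=\mathcal L_T\bar g$ vanishes on the collar and has $T$ in its kernel. For the second, keep $t$ and $y$ fixed, travel to the collar, and then decrease $r$.

\medskip
\emph{The profiles.} Take $m$ from Proposition \ref{prop:lens}. There are smooth $\bar h_i:S^1\to[-m,m]$ and pairwise disjoint compact sets $G_i\subset S^1$ with
\begin{equation}\label{eq:saw}
\bar h_i'\ge B(B+1)+1\qquad\text{outside }G_i .
\end{equation}
To find them, start with functions on $S^1$ satisfying this inequality outside $N$ disjoint short arcs. Then, as in convex integration, replace $\bar h_i(t)$ by $\bar h_i(jt)/j$ for one large integer $j$.

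Each component of $\partial C'$ contains a nonempty open part of $\Sigma\setminus O$. For each component choose distinct points $q_1',\dots,q_N'$ in that part. Choose smooth $h_i:\Sigma\to[-m,m]$ with
\[
h_i=\bar h_i(t)\ \text{ near }O,\qquad h_i(q_i')=-m,\qquad h_i(q_j')=0\quad(j\ne i).
\]
Apply Proposition \ref{prop:lens} with $\eta=m/3$ and $K$ large, and glue $Q$ to $C^+$ along $O$. Both metrics are $dr^2+K^2\sigma$ near $O$, so we obtain a smooth metric on $C'$. By (b), for $p$ in any source,
\begin{equation}\label{eq:osc}
|d_{C^+}(p,z)-d_{C^+}(p,z')|\le2m+2\eta<1\qquad(z,z'\in O).
\end{equation}

\emph{Points of $C^+$.} We claim that a shortest path of $C'$ from a source to a point of $C^+$ stays in $C^+$. An excursion into $Q\setminus O$ that stays in $r\le\frac12$ is strictly shortened by projection to $O$. So every excursion has length at least $1$. The endpoints of the first excursion would then contradict \eqref{eq:osc}, which proves the claim.

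Thus the points of $C^+$ remain shallow, and their distances from the sources are unchanged. Since $2\eta<m$, (b) gives \eqref{eq:sep} at the points $q_j'$. By (a), $d(C,\partial C')\ge K$.

\medskip
\emph{Points of the handle.} Let $\gamma$ be a unit speed segment from $P_i$ to $x\in Q\setminus O$, and let $z\in O$ be its last point in $C^+$. By the claim, the part before $z$ is a segment of $C^+$. By \eqref{eq:osc} and the choice of $B$, the part after $z$ has length at most $B+1$.

On this last part put $J=g(\dot\gamma,T)=K^2\dot t$. Flowing $\gamma(s)$ along $T$ for time $\varepsilon\varphi(s)$, with $\varphi$ smooth and compactly supported, gives a variation within $Q$. Minimality gives
\[
\int\Bigl(\dot\varphi\,J+\tfrac12\varphi\,(\mathcal L_Tg)(\dot\gamma,\dot\gamma)\Bigr)ds=0 ,
\]
even if $\gamma$ touches the boundary. Hence $|\dot J|\le B/2$. By (c), the initial value of $J$ is within $\eta$ of $\bar h_i'(t(z))$.

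In particular $J$ is bounded independently of $K$, so $\dist(t(z),t(x))=O(K^{-2})$. Take $K$ so large that this is always less than half the least distance between two of the sets $G_j$. For a given $x$, there is then at most one index $i$ for which some segment from $P_i$ has $t(z)\in G_i$. For all other indices, \eqref{eq:saw} shows that at $x$
\[
J\ge B(B+1)+1-\eta-\tfrac12B(B+1)>0 .
\]
So $x$ is shallow, with $v=T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Take $N\geq4$ with $3/N<\epsilon$. If $n=2$, then $M$ is the torus or the Klein bottle, and Proposition \ref{prop:first} makes it admissible.

Let $n\ge3$. By Lemma \ref{lem:top} in the appendix, $M$ is the union of a finite or infinite sequence $C_0\subset C_1\subset\cdots$, where $C_0\cong S^1\times D^{n-1}$ and each step adds a collar and a circular handle. Propositions \ref{prop:first} and \ref{prop:handle} give compatible metrics for which every $C_j$ is admissible with the same sources. If $M$ is closed, the sequence ends with $M$. Otherwise we arrange that $d(C_j,\partial C_{j+1})>\diam C_j+1$ for all $j$. The resulting metric on $M$ is then complete, and a minimizing geodesic from a source to a point of $C_j$ is a segment of $C_{j+1}$.

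In all cases, every point of $M$ is shallow. Let $\mu$ have a smooth density and give mass $1/N$ to each source. At every point some halfspace has mass at least $1-3/N>1-\epsilon$, so there is no $\epsilon$-centerpoint.
\end{proof}

\section{A Bound on Subgradient Calls}\label{sec:app}

Theorem \ref{thm:exist} allows atoms. So the cutting plane argument of \cite{R} can be run with counting measure, as in the Euclidean setting of \cite{BO}, and it then needs no volume comparison.

\begin{corollary}
Let $M$ be as in Theorem \ref{thm:exist}, let $f:M\to\R$ be convex, and let $S\subset M$ be finite and nonempty. One can make at most $(n+1)\log|S|+1$ subgradient queries so that some query point $c$ has $f(c)\le\min_Sf$.
\end{corollary}

\begin{proof}
Query a $\frac1{n+1}$-centerpoint $c$ of the uniform measure on the remaining points of $S$. If the answer is $v$, discard the points outside $H_c(v)$. By \eqref{eq:cut}, each discarded point $y$ has $f(y)\ge f(c)$. After $j$ queries at most $|S|e^{-j/(n+1)}$ points remain, so none remain once $j>(n+1)\log|S|$.
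\end{proof}

If $f$ is $L$-Lipschitz, taking for $S$ an $\epsilon/L$-net of a region containing a minimizer gives accuracy $\epsilon$.

\appendix
\section{Topological Overview}\label{app}

We use three known results.

\begin{itemize}
\item \emph{Handle decompositions} \cite{Mi}. A compact connected $n$-dimensional cobordism with both ends nonempty can be built from handles of indices $1,\dots,n-1$, in nondecreasing order of index. Handles of indices $1,\dots,n-2$ do not disconnect a level. So for $n\ge3$, reading the decomposition from both ends shows that all levels are connected if both ends are.

\item \emph{Asimov's fundamental lemma} \cite{As}; see also \cite[Section 2]{BS}. Let $1\le j\le n-2$. Attaching a $j$-handle and a $(j+1)$-handle along disjoint regions of one boundary component gives the same cobordism as attaching one round handle $S^1\times D^j\times D^{n-1-j}$ to that component.

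\item \emph{Open books.} Every closed $3$-manifold has an open book decomposition. This is due to Alexander \cite{Al} in the orientable case and to Berstein and Edmonds \cite[Theorem 9.8]{BE} otherwise; see also \cite{Oz}. Plumbing Hopf bands along arcs joining different binding components makes the binding connected. The manifold is then $(S^1\times D^2)\cup Y_\phi$, where $Y$ is a connected surface with connected boundary and $\phi$ is the identity near $\partial Y$.
\end{itemize}

The bookkeeping in the next proof is a variant of Asimov's construction of round handle decompositions. We include it because each handle must be attached to a single boundary component of a connected manifold.

\begin{lemma}\label{lem:top}
Let $M$ be as in Theorem \ref{thm:fail}, with $n\ge3$. Then $M$ is the union of compact connected domains $C_0\subset C_1\subset\cdots$, finitely many if $M$ is closed, such that $C_0\cong S^1\times D^{n-1}$ and each $C_{j+1}$ is obtained from $C_j$ by adding a collar and a circular handle.
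\end{lemma}

\begin{proof}
By a \emph{trivial} $j$-handle, $1\le j\le n-2$, we mean a boundary connected sum with $S^j\times D^{n-j}$. It does not disconnect the boundary component. It can be moved away from the attaching region of any other handle, and it can be cancelled by a $(j+1)$-handle attached within the summand.

\medskip
\emph{Dimension three.} If $M$ is closed, use an open book. For $\R^3$, let $C_j$ be the ball of radius $j+1$ with a small trivial $1$-handle. We pass from $C_j$ to $C_{j+1}$ by cancelling this handle and attaching a new trivial $1$-handle elsewhere. By Asimov's lemma, this amounts to one round handle.

\medskip
\emph{Cobordisms for $n\ge4$.} Let $W$ be a compact connected cobordism with connected incoming end and nonempty outgoing end, decomposed as above. Together with each $1$-handle attach a trivial $2$-handle. The level is connected at these stages. Together with each $j$-handle, $j\ge2$, attach a trivial $(j-1)$-handle to the same boundary component. By Asimov's lemma, $W$ with some trivial handles added is built from round handles, each attached to a single component.

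Suppose also that the outgoing end is connected and that $\chi(W,\partial_-W)=0$. Then further round handles remove the trivial ones. If a trivial handle has index $j\le n-4$, cancel it while attaching a trivial $(j+2)$-handle. This takes one round handle. Eventually only the indices $n-3$ and $n-2$ remain. They occur equally often, because round handles do not change the Euler characteristic. Cancel them in pairs, using one round handle for each pair.

\medskip
\emph{Closed manifolds.} Remove two disjoint standard copies of $S^1\times D^{n-1}$ from a ball in $M$. What remains is a connected cobordism $W$ with connected ends and $\chi(W,\partial_-W)=\chi(M)=0$. Start with the first copy, build $W$ from round handles, and attach the second copy as a circular handle with $Y=D^{n-1}$.

\medskip
\emph{Noncompact manifolds.} Call a compact connected smooth domain $C$ \emph{full} if every component of $M\setminus\operatorname{int}C$ is noncompact and has connected boundary. A standard $S^1\times D^{n-1}$ in a ball is full. Every compact set lies in the interior of a full domain. To see this, take a connected domain containing it, add the compact complementary components, and add $1$-handles inside each remaining component until its boundary is connected.

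If $C\subset\operatorname{int}C'$ are both full, each component of $C'\setminus\operatorname{int}C$ has connected incoming end and nonempty outgoing end. So round handles lead from $C$ to $C'$ with some trivial handles added. We place these trivial handles in a collar outside $C'$, and the result is again full. Repeating this with domains $C'$ that exhaust $M$ proves the lemma.
\end{proof}

\end{document}
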